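\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{example}[thm]{Example}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{The Fourth-Root Barrier for de Finetti Voting Models\\
Generated by Pairwise Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent De Finetti voting models can produce per capita margins that decay as slowly as those of real elections, with any symmetric limiting distribution. We ask which of these models can result from imitation, i.e.\ as marginals of a zero-field ferromagnetic Ising model with arbitrary pair couplings and any number of hidden agents. We prove that if the $n$ votes in such a marginal are exchangeable, then the absolute voting margin differs from its mean by more than $tn^{3/4}$ with probability at most $C\exp(-ct^{4})$. The constants are universal and both exponents are optimal. For any fixed number of asymptotically exchangeable groups, we deduce a complete classification of the limits whose per capita margins decay more slowly than $n^{-1/4}$, a range that includes the empirical one: each group's margin has a deterministic size, and the signs again form a ferromagnet. At speed $n^{-1/4}$, we determine which quartic exponential limits occur and find that the Curie-Weiss model is extremal. For exchangeable groups, we obtain one formula for council weights that reproduces the popular margin up to $O(n^{3/4})$, whatever the ferromagnetic interaction between the groups. Without any exchangeability, we bound the fluctuations of the absolute margin in terms of pair correlations alone. It follows that every zero-field ferromagnet splits into a number of groups depending only on $\delta$, whose absolute margins are deterministic up to a total expected error of $\delta n$.
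\end{abstract}

Keywords: probabilistic voting models, Ising ferromagnets, de Finetti representation, correlation inequalities, optimal weights

2020 Mathematics Subject Classification: 60G09, 60F05, 82B20, 91B12

\section{Introduction}

A probabilistic voting model describes the decisions of $n$ voters on a binary issue by random variables $X_{1},\ldots,X_{n}\in\{-1,1\}$. Their joint distribution is assumed to be invariant under the reversal of all votes, and it is called a voting measure. The main object of interest is the voting margin $S_{n}:=\sum_{i=1}^{n}X_{i}$. For independent voters, $\IE|S_{n}|/n$ has order $n^{-1/2}$, and this is the setting of Penrose's square root law \cite{Penrose}. The election data analysed by Gelman et al.\ \cite{GKT,GKB} point to a much slower decay, like $n^{-\alpha}$ with $\alpha$ between $0.1$ and $0.2$.

Toth \cite{Toth} observed that the two standard models of correlated voting miss this range. The collective bias model (CBM) yields only $\alpha\in\{0,1/2\}$, and the Curie-Weiss model (CWM) at fixed temperature only $\alpha\in\{0,1/4,1/2\}$. He proposed the following remedy. Divide the population into $M$ groups of sizes $n_{\lambda}\to\infty$, with margins $S_{n,\lambda}$. Fix a symmetric probability measure $\mu$ on $\IR^{M}$ and speeds $\varepsilon_{n,\lambda}\to0$. Draw $x$ from $\mu$, and then let the votes be independent, with mean $\varepsilon_{n,\lambda}x_{\lambda}$ in group $\lambda$ (cut off at $\pm1$). We call this the \emph{contraction model}. If $n_{\lambda}\varepsilon_{n,\lambda}^{2}\to\infty$ for each $\lambda$, then by \cite[Section 2]{Toth}
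\begin{equation}
\left(\frac{S_{n,1}}{n_{1}\varepsilon_{n,1}},\ldots,\frac{S_{n,M}}{n_{M}\varepsilon_{n,M}}\right)\xrightarrow[n\to\infty]{\textup{d}}\mu.\label{eq:limit}
\end{equation}
Thus every exponent $\alpha\in(0,1/2)$ can be combined with every $\mu$.

In the contraction model, the common bias is postulated. In the CWM, it is the result of voters imitating one another. This leaves the question of which speeds and which limits imitation can produce, once we allow any social network, any dependence of the couplings on $n$, and any number of agents who take part in the discussion but do not vote.

\begin{defn}
\label{def:imitative}A \emph{ferromagnet} on a finite set $V$ is a probability measure on $\{-1,1\}^{V}$ proportional to
\[
\exp\Big(\sum_{\{u,v\}\subset V}J_{uv}\sigma_{u}\sigma_{v}\Big),\qquad J_{uv}\geq0.
\]
A voting measure is \emph{imitative} if it is the joint distribution of $n$ of the spins of some ferromagnet, or a limit of such distributions.
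\end{defn}

We impose no bound on $|V|$ or on the couplings. Marginals of imitative measures are imitative.

The votes of a group are \emph{exchangeable} if their joint distribution is invariant under permutations. Every de Finetti voting model has this property. For our limit theorems, we need it only asymptotically.

\begin{defn}
\label{def:attainable}A probability measure $\mu$ on $\IR^{M}$ is \emph{attainable at speed} $(\varepsilon_{n})_{n}$ if there are imitative measures $\IP_{n}$ under which (\ref{eq:limit}) holds and, for each group, the joint distribution of its votes is within total variation distance $o(1)$ of an exchangeable distribution.
\end{defn}

If $\mu$ is not attainable, then the corresponding contraction model cannot even be approximated by imitative measures. We will show that attainability has a threshold at the speed $n^{-1/4}$, which plays no special role in (\ref{eq:limit}). For slower speeds, each coordinate of $\mu$ must be a two-point distribution. So, among exchangeable voters, imitation can produce the empirical exponents only at the price of making close elections extremely rare.

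Earlier work connects ferromagnets and de Finetti measures mostly in the other direction: Liggett, Steif, and T\'oth \cite{LST} ask which mean-field models are mixtures of product measures. Marginals of ferromagnets are studied by Bulatov et al.\ \cite{BGJRZ}, who describe those on three spins. The quartic limit of the critical CWM goes back to \cite{SG,EN}. Camia, Jiang, and Newman \cite{CJN} add a Curie-Weiss term to the lattice Ising model and restrict the possible limits by means of the Lee-Yang theorem and Newman's classification \cite{Newman76}. Their argument uses the explicit coupling between all pairs of spins, whereas our assumptions concern only the distribution of the votes. Lower bounds on higher correlations in terms of the sum of squared pair correlations appear in \cite{AF} and, for general finite graphs, in the `one-bubble' inequality restated in \cite[Lemma 5.2]{Scaling}. Bounds of this type serve to exclude normal behaviour, but they do not identify the limit. Finally, there are results saying that Ising models have no phases other than plus and minus, for invariant states on amenable graphs \cite{Bodineau,Raoufi} and for regular locally tree-like graphs \cite{MMS}. Theorems \ref{thm:general} and \ref{thm:structure} below are statements in this spirit that hold on every finite graph.

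Our proofs start from Lebowitz's idea \cite{Lebowitz} of applying the FKG inequality to the set on which two copies of a ferromagnet agree. We take two such sets and condition on their union and intersection, an operation known as folding \cite{BG}. This leads to an inequality for four copies, which we combine with a coupling that makes the agreement sets among the voters nested. The resulting ordering of overlaps resembles Panchenko's synchronisation mechanism for spin glasses \cite{Panchenko}, although the proof is different.

Section \ref{sec:Results} states the results, the main ones being Theorems \ref{thm:barrier} and \ref{thm:classification}. The proofs are in Section \ref{sec:Proofs}. Section \ref{sec:Examples} gives examples, including some that show the limits of the theorems, and Section \ref{sec:Conclusion} concludes.

\section{\label{sec:Results}Results}

\begin{notation}
The letters $C$ and $c$ denote positive universal constants whose values may change from line to line. We write $x\circ y$ for the componentwise product of two vectors and $x_{+}:=\max\{x,0\}$. The council vote $\chi_{\lambda}$ of group $\lambda$ is $1$ if $S_{n,\lambda}>0$ and $-1$ otherwise.
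\end{notation}

The first theorem says that, for exchangeable voters, imitation leaves the size of the margin almost deterministic.

\begin{thm}
\label{thm:barrier}For every $n\in\IN$, every exchangeable imitative measure $\IP$ on $\{-1,1\}^{n}$, and every $t\geq0$,
\[
\IP\left(\big|\,|S_{n}|-\IE|S_{n}|\,\big|\geq t\,n^{3/4}\right)\leq C\exp\left(-ct^{4}\right).
\]
In particular, the variance of $|S_{n}|$ is at most $Cn^{3/2}$.
\end{thm}

The exponents $3/4$ and $4$ are optimal by Example \ref{exa:CWM}. Next we classify the limits at all speeds slower than $n^{-1/4}$.

\begin{thm}
\label{thm:classification}Suppose that $\varepsilon_{n,\lambda}\to0$ and $n_{\lambda}\varepsilon_{n,\lambda}^{4}\to\infty$ for $\lambda=1,\ldots,M$. For a symmetric probability measure $\mu$ on $\IR^{M}$, the following statements are equivalent:
\begin{enumerate}
\item $\mu$ is attainable at speed $(\varepsilon_{n})_{n}$.
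\item $\mu$ is the distribution of $a\circ\tau$, where $a\in[0,\infty)^{M}$ is deterministic and $\tau\in\{-1,1\}^{M}$ has an imitative distribution.
\item The contraction model defined by $\mu$ and $(\varepsilon_{n})_{n}$ is imitative for all large $n$.
\end{enumerate}
\end{thm}

The CBM is the model obtained by setting $\varepsilon_{n,\lambda}=1$. For it, we obtain a ferromagnetic version of de Finetti's theorem.

\begin{cor}
\label{cor:deFinetti}The CBM with a symmetric measure $\mu$ on $[-1,1]^{M}$ is imitative for all group sizes if and only if $\mu$ satisfies statement 2 of Theorem \ref{thm:classification}. In particular, an infinite exchangeable sequence of votes has imitative finite-dimensional distributions if and only if its de Finetti measure is $\frac{1}{2}(\delta_{-a}+\delta_{a})$ for some $a\in[0,1]$.
\end{cor}

At the speed $n^{-1/4}$ and at faster speeds, continuous limits appear. Within the family of quartic exponential distributions, we can say exactly which ones.

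\begin{thm}
\label{thm:critical}Let $M=1$, $n\varepsilon_{n}^{2}\to\infty$, and $n\varepsilon_{n}^{4}\to\kappa\in[0,\infty)$. Let $\mu$ have a density proportional to $\exp(-b_{2}x^{2}-b_{4}x^{4})$, where either $b_{4}>0$, or $b_{4}=0$ and $b_{2}>0$. Then $\mu$ is attainable at speed $(\varepsilon_{n})_{n}$ if and only if
\[
b_{4}\geq\frac{\kappa}{12}.
\]
\end{thm}

Equality is realised by the CWM on the $n$ voters, so no network and no hidden agents can give a smaller quartic coefficient. Passing to subsequences in Theorems \ref{thm:classification} and \ref{thm:critical}, we see that, among speeds with $\varepsilon_{n}\to0$ and $n\varepsilon_{n}^{2}\to\infty$, a non-degenerate centred normal limit is attainable precisely when $\varepsilon_{n}=o(n^{-1/4})$.

We turn to two-tier voting systems. The \emph{democracy deficit} of council weights $w\in\IR^{M}$ is
\[
\Delta(w):=\IE\Big(S_{n}-\sum_{\lambda=1}^{M}w_{\lambda}\chi_{\lambda}\Big)^{2},
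\]
and its minimisers are the \emph{optimal weights}. They have been computed for particular models of correlated groups, such as the multi-group CWM \cite{KT}. The next result covers all ferromagnetic interactions at once.

\begin{cor}
\label{cor:weights}Let $\IP$ be an imitative measure under which the votes of each group are exchangeable, and set $w_{\lambda}:=\IE|S_{n,\lambda}|$.
\begin{enumerate}
\item We have $\sqrt{\Delta(w)}\leq C\sum_{\lambda}n_{\lambda}^{3/4}$.
\item If the smallest eigenvalue $\theta$ of $(\IE\chi_{\lambda}\chi_{\nu})_{\lambda,\nu}$ is positive, then the optimal weights $w^{*}$ satisfy $\max_{\lambda}|w_{\lambda}^{*}-w_{\lambda}|\leq C\theta^{-1/2}\sum_{\lambda}n_{\lambda}^{3/4}$.
\item For each group, $\IP(|S_{n,\lambda}|\leq w_{\lambda}/2)\leq C\exp(-cw_{\lambda}^{4}/n_{\lambda}^{3})$.
\end{enumerate}
\end{cor}

Suppose that $M$ is fixed, the groups have comparable sizes, and $w_{\lambda}$ has order $n^{1-\alpha}$ with $\alpha<1/4$. Then the error of the council is negligible compared with the group margins. If $\theta$ stays away from $0$, then $w_{\lambda}^{*}/w_{\lambda}\to1$, so the correlations between the groups drop out of the optimal weights. Moreover, the probability that a given vote decides its group's election is exponentially small in $n^{1-4\alpha}$.

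The last two results need no exchangeability. Let
\[
\Sigma_{ij}:=\IE(X_{i}X_{j}),\qquad s_{k}:=\frac{1}{n^{2}}\sum_{i,j=1}^{n}\Sigma_{ij}^{k},
\]
where $\Sigma_{ij}^{k}$ is the $k$th power of the entry. By Jensen's inequality, $s_{4}-s_{1}^{4}\geq0$. This difference measures how far the pair correlations are from being equal.

\begin{thm}
\label{thm:general}For every $n\in\IN$ and every imitative measure on $\{-1,1\}^{n}$,
\[
\IE\,\big|\,|S_{n}|-\IE|S_{n}|\,\big|\leq Cn\left(s_{4}-s_{1}^{4}\right)^{1/8}.
\]
\end{thm}

For instance, suppose that $\Sigma_{ij}=(1+o(1))\varepsilon_{n}^{2}$ uniformly in $i\neq j$ and that $n\varepsilon_{n}^{8}\to\infty$. Then the right hand side is $o(n\varepsilon_{n})$. So for $\alpha<1/8$, nearly equal pair correlations already force a two-point limit. On the scale $n$, we can dispense with assumptions on the correlations altogether.

\begin{thm}
\label{thm:structure}For every $\delta>0$, there is a $K\in\IN$ with the following property. For every $n\in\IN$ and every imitative measure on $\{-1,1\}^{n}$, the voters can be partitioned into at most $K$ groups $N_{\lambda}$ such that, with $a_{\lambda}:=\IE|S_{n,\lambda}|/n_{\lambda}$,
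\[
\IE\,\Big|\sum_{i\in B}X_{i}-\sum_{\lambda}|B\cap N_{\lambda}|\,a_{\lambda}\chi_{\lambda}\Big|\leq\delta n\qquad\text{for all }B\subset\{1,\ldots,n\}.
\]
\end{thm}

Thus, on any graph and at any temperature, the macroscopic randomness of a ferromagnet consists of signs only, while the size of the local bias is deterministic.

\section{\label{sec:Proofs}Proofs}

We use three classical correlation inequalities.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite{KS}. In a ferromagnet, the expectation of any product of spins is non-negative and non-decreasing in each coupling.
\item \emph{The FKG inequality} \cite{FKG}. Let a finite family of sets be closed under unions and intersections. Let $\nu$ be a probability measure on it that is log-supermodular, i.e.\ $\nu(A\cup B)\nu(A\cap B)\geq\nu(A)\nu(B)$. Then any two non-decreasing functions have non-negative covariance under $\nu$.
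\item \emph{Gaussian bounds} \cite{Newman75}. Under an imitative measure, $Y:=S_{n}/n$ satisfies
\begin{equation}
\IE Y^{4}\leq3\left(\IE Y^{2}\right)^{2},\qquad\IE\exp(tY)\leq\exp\left(t^{2}\,\IE Y^{2}/2\right),\quad t\in\IR.\label{eq:Gauss}
\end{equation}
\end{itemize}

\subsection{An Inequality for Four Copies}

Let $N:=\{1,\ldots,n\}$. Consider four voting configurations $X^{(1)},\ldots,X^{(4)}$ with per capita margins $Y_{1},\ldots,Y_{4}$. For the first pair, we set
\begin{gather*}
q:=\{i\in N\,|\,X_{i}^{(1)}=X_{i}^{(2)}\},\qquad R:=\frac{1}{n}\sum_{i}X_{i}^{(1)}X_{i}^{(2)}=\frac{2|q|}{n}-1,\\
T:=\frac{Y_{1}+Y_{2}}{2},\qquad D:=\frac{Y_{1}-Y_{2}}{2},\qquad\zeta:=Y_{1}Y_{2}-R=T^{2}-D^{2}-R.
\end{gather*}
The same quantities for the pair $(X^{(3)},X^{(4)})$ are denoted by $q',R',T',D',\zeta'$. Finally,
\begin{equation}
F:=T^{2}-T'^{2},\qquad G:=D'^{2}-D^{2},\qquad H:=\left(\min\{F,-G\}\right)_{+}.\label{eq:FGH}
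\end{equation}
Note that $F+G=Y_{1}Y_{2}-Y_{3}Y_{4}$. We will show that $H$ is small, and then that this forces $|Y|$ to be concentrated.

We call $q$ and $q'$ \emph{nested} if one contains the other. A probability measure $\IQ$ for the four configurations is \emph{admissible} for $\IP$ if it has a density $\omega(q,q')$ with respect to $\IP^{\otimes4}$, where either $\omega\equiv1$, or $\omega$ is symmetric and vanishes unless $q$ and $q'$ are nested.

\begin{prop}
\label{prop:four}Let $\IP$ be imitative, $\IQ$ admissible for $\IP$, and $\rho\geq0$ a function of $(q\cap q',q\cup q')$. Then
\begin{equation}
\IE_{\IQ}(\rho FG)\geq0,\label{eq:four1}
\end{equation}
and for all $p\geq1$, with norms taken in $L^{p}(\IQ)$,
\begin{equation}
\|H\|_{p}\leq8\|\zeta\|_{p}+6\,\big\|\,|F+G|-\rho\,\big\|_{p}.\label{eq:four2}
\end{equation}
\end{prop}

\begin{proof}
If $\omega$ is kept fixed up to normalisation, all terms are continuous in $\IP$. We may therefore assume that $\IP$ is the marginal of a ferromagnet on some $V\supset N$. We extend $\IQ$ to four configurations $\sigma^{(1)},\ldots,\sigma^{(4)}$ on $V$, using the same density $\omega$. Let $Q,Q'\subset V$ be the agreement sets of the two pairs, so that $q=Q\cap N$ and $q'=Q'\cap N$.

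\emph{Step 1: two copies.} This step follows \cite{Lebowitz}. For $A\subset V$, let $Z(A)$ and $\langle\cdot\rangle_{A}$ be the partition function and the expectation of the ferromagnet on $A$ with couplings $2J_{uv}$. The sum $\sigma_{u}^{(1)}\sigma_{v}^{(1)}+\sigma_{u}^{(2)}\sigma_{v}^{(2)}$ is $0$ if exactly one of $u,v$ lies in $Q$, and it is $2\sigma_{u}^{(1)}\sigma_{v}^{(1)}$ otherwise. Hence, for two independent copies, the probability of $Q=A$ is proportional to
\[
\pi(A):=Z(A)Z(V\setminus A).
\]
Given $Q=A$, the restrictions of $\sigma^{(1)}$ to $A$ and to $V\setminus A$ are independent ferromagnets with couplings $2J_{uv}$. For $v\notin A$,
\[
\frac{Z(A\cup\{v\})}{Z(A)}=\Big\langle2\cosh\Big(2\sum_{u\in A}J_{uv}\sigma_{u}\Big)\Big\rangle_{A}.
\]
Expanding $\cosh$ and using Griffiths' inequalities, we see that this ratio is non-decreasing in $A$. So $Z$ is log-supermodular, and hence so is $\pi$. Griffiths' inequalities also show that
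\[
\phi(A):=\Big\langle\Big(\frac{1}{n}\sum_{i\in A\cap N}\sigma_{i}\Big)^{2}\Big\rangle_{A}
\]
is non-decreasing in $A$.

We have $nT=\sum_{i\in q}\sigma_{i}^{(1)}$ and $nD=\sum_{i\in N\setminus q}\sigma_{i}^{(1)}$, and $\omega$ depends only on $(Q,Q')$. Therefore, under $\IQ$, the variables $T,D,T',D'$ are conditionally independent given $(Q,Q')$, and
\begin{align*}
f & :=\IE_{\IQ}(F\,|\,Q,Q')=\phi(Q)-\phi(Q'),\\
g & :=\IE_{\IQ}(G\,|\,Q,Q')=\phi(V\setminus Q')-\phi(V\setminus Q).
\end{align*}

\emph{Step 2: folding.} We condition on an event $\{Q\cap Q'=I,\,Q\cup Q'=U\}$ of positive probability. On this event, $\rho$ is constant. If $Q=A$, then $Q'=A^{*}:=I\cup(U\setminus A)$. The map $A\mapsto A^{*}$ is an involution on the sets $I\subset A\subset U$ which exchanges unions and intersections. The conditional distribution of $Q$ is
\[
\nu(A)\propto\pi(A)\,\pi(A^{*})\,\omega(A\cap N,A^{*}\cap N).
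\]
If $\omega\not\equiv1$, the last factor is a positive constant on the family of those $A$ with $A\cap N\in\{I\cap N,U\cap N\}$, and it vanishes elsewhere. This family is closed under unions and intersections. In both cases, $\nu$ is log-supermodular on its support and invariant under $A\mapsto A^{*}$.

As functions of $A$, both $f$ and $g$ are non-decreasing, and both change sign under $A\mapsto A^{*}$. So they have mean $0$ under $\nu$, and the FKG inequality gives $\IE_{\nu}(fg)\geq0$. Since $\IE_{\IQ}(FG\,|\,Q,Q')=fg$, this proves (\ref{eq:four1}).

We also have $\nu(g\geq0)\geq1/2$. For $s\geq0$, the FKG inequality yields
\[
\tfrac{1}{2}\,\nu(f>s)\leq\nu(f>s,\,g\geq0)\leq\nu(f+g>s).
\]
By the symmetry $A\mapsto A^{*}$, it follows that $\nu(|f|>s)\leq2\nu(|f+g|>s)$. We integrate this against $p(s-\rho)^{p-1}\,\textup{d}s$ over $s>\rho$ and average over $(I,U)$ to obtain
\begin{equation}
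\|(|f|-\rho)_{+}\|_{p}\leq2\,\|(|f+g|-\rho)_{+}\|_{p}.\label{eq:Levy}
\end{equation}
The same bound holds with $g$ in place of $f$ on the left.

\emph{Step 3: removing the conditional expectations.} Set $z:=\|\zeta\|_{p}=\|\zeta'\|_{p}$ and $r:=\|\,|F+G|-\rho\,\|_{p}$. By Jensen's inequality, the right hand side of (\ref{eq:Levy}) is at most $2r$. Conditional independence gives
\[
T^{2}-\phi(Q)=\IE_{\IQ}(\zeta\,|\,Q,Q',T)-\IE_{\IQ}(\zeta\,|\,Q,Q'),
\]
so this variable has norm at most $2z$. The same argument applies to $D^{2}$, $T'^{2}$, and $D'^{2}$. Hence $\|F-f\|_{p}\leq4z$ and $\|G-g\|_{p}\leq4z$. Now
\[
(|F|-|F+G|)_{+}\leq|F-f|+(|f|-\rho)_{+}+\big|\,|F+G|-\rho\,\big|,
\]
so the left hand side has norm at most $4z+3r$, and so does $(|G|-|F+G|)_{+}$. If $H>0$, then $F>0>G$ and $H=\max\{|F|,|G|\}-|F+G|$. This proves (\ref{eq:four2}).
\end{proof}

The next lemma converts a bound on $H$ into concentration.

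\begin{lem}
\label{lem:H}Let $Y_{1},\ldots,Y_{4}$ be independent copies of a symmetric real random variable $Y$, let $H$ be given by (\ref{eq:FGH}), and let $m$ be a median of $|Y|$. For $\delta>0$, set
\[
\psi(\delta):=16\,\IP\left(H\geq\delta^{2}/4\right),\qquad\Psi(\delta):=\sum_{j=0}^{\infty}\left(2\psi\left((3/2)^{j}\delta\right)\right)^{1/3}.
\]
Then $\IP(|\,|Y|-m|\geq4\delta)\leq4\Psi(\delta)$. In particular, if $H=0$ almost surely, then $|Y|$ is almost surely constant.
\end{lem}

\begin{proof}
Let $u\in\IR$. Suppose that all $Y_{k}$ are non-negative, $Y_{2},Y_{3},Y_{4}\in[u-\delta,u]$, and $Y_{1}\geq u+2\delta$. Then $Y_{1}+Y_{2}\geq Y_{3}+Y_{4}+\delta$, so $4F\geq\delta^{2}$. Also, $-4G=(Y_{1}-Y_{2})^{2}-(Y_{3}-Y_{4})^{2}\geq3\delta^{2}$. Given their absolute values, the $Y_{k}$ are all non-negative with probability at least $1/16$. Therefore,
\begin{equation}
\IP(u-\delta\leq|Y|\leq u)^{3}\;\IP(|Y|\geq u+2\delta)\leq\psi(\delta).\label{eq:intervals}
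\end{equation}
The choice $u=m-2\delta$ gives $\IP(m-3\delta\leq|Y|\leq m-2\delta)\leq(2\psi(\delta))^{1/3}$. Replacing $\delta$ by $(3/2)^{j}\delta$ and summing over $j$, we obtain $\IP(|Y|\leq m-2\delta)\leq\Psi(\delta)$.

We may assume $\Psi(\delta)\leq1/4$, as the claim is trivial otherwise. Then $\IP(m-2\delta\leq|Y|\leq m)\geq1/4$. Applying (\ref{eq:intervals}) with $u=m$ and with $2\delta$ in place of $\delta$ yields
\[
\IP(|Y|\geq m+4\delta)\leq64\psi(2\delta)\leq64\psi(\delta)\leq32\Psi(\delta)^{3}\leq2\Psi(\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}

Exchangeability allows us to make $q$ and $q'$ nested while keeping the four margins independent. We prove this in an approximate form for later use. Let $\bar{\IP}$ be the average of $\IP$ over all permutations of the voters, and let $\dtv$ be the total variation distance. The margin has the same distribution under $\IP$ and $\bar{\IP}$. If $\IP$ is within distance $\eta$ of some exchangeable measure, then $\dtv(\IP,\bar{\IP})\leq2\eta$.

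\begin{lem}
\label{lem:nested}Suppose that $\gamma:=\dtv(\IP,\bar{\IP})\leq1/16$. Then there is a measure $\IQ$, admissible for $\IP$, under which $q$ and $q'$ are nested and the following statements hold:
\begin{enumerate}
\item The distribution of $(Y_{1},Y_{2},R,Y_{3},Y_{4},R')$ is within total variation distance $16\gamma$ of its distribution under $\bar{\IP}^{\otimes4}$.
\item The distribution of $(X^{(1)},X^{(2)})$ is at most $4\IP^{\otimes2}$, and the distribution of $R$ is at most twice its distribution under $\bar{\IP}^{\otimes2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P$ and $\bar{P}$ be the distributions of $q$ under $\IP^{\otimes2}$ and $\bar{\IP}^{\otimes2}$. Draw $k$ and $k'$ independently, each distributed like $|q|$ under $\bar{P}$, and independently put the voters in a uniformly random order. Let $q$ consist of the first $k$ voters and $q'$ of the first $k'$. The distribution $\Lambda$ of $(q,q')$ is symmetric and supported on nested pairs. Both its marginals equal $\bar{P}$, because $\bar{P}$ is permutation invariant.

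Given $(q,q')$, draw the two pairs of configurations independently from $\bar{\IP}^{\otimes2}(\,\cdot\,|\,q)$ and $\bar{\IP}^{\otimes2}(\,\cdot\,|\,q')$, and call the resulting measure $\bar{\IQ}$. By exchangeability, the conditional distribution of $(Y_{1},Y_{2},R)$ given $q$ depends only on $|q|$. Since $k$ and $k'$ are independent, the vector in statement 1 has the same distribution under $\bar{\IQ}$ as under $\bar{\IP}^{\otimes4}$.

Let $\mathcal{G}:=\{q\,|\,P(q)\geq\bar{P}(q)/2>0\}$. Then $\bar{P}(\mathcal{G}^{c})\leq2\dtv(P,\bar{P})\leq4\gamma$, and so $\Lambda(\mathcal{G}\times\mathcal{G})\geq1-8\gamma\geq1/2$. We define $\IQ$ like $\bar{\IQ}$, but with $\Lambda$ replaced by $\Lambda':=\Lambda(\,\cdot\,|\,\mathcal{G}\times\mathcal{G})$ and $\bar{\IP}$ by $\IP$. It is admissible, with $\omega(q,q')=\Lambda'(q,q')/(P(q)P(q'))$ on $\mathcal{G}\times\mathcal{G}$. The marginals of $\Lambda'$ are supported on $\mathcal{G}$, where they are at most $2\bar{P}\leq4P$. This gives statement 2. Finally, by the triangle inequality,
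\[
\sum_{q\in\mathcal{G}}\bar{P}(q)\,\dtv\left(\IP^{\otimes2}(\,\cdot\,|\,q),\bar{\IP}^{\otimes2}(\,\cdot\,|\,q)\right)\leq\dtv(\IP^{\otimes2},\bar{\IP}^{\otimes2})+\dtv(P,\bar{P})\leq4\gamma.
\]
Since $\Lambda'\geq\Lambda$ on $\mathcal{G}\times\mathcal{G}$, we conclude that $\dtv(\IQ,\bar{\IQ})\leq8\gamma+2\cdot4\gamma$.
\end{proof}

For nested sets, $|R-R'|=2(|q\cup q'|-|q\cap q'|)/n$. So we may take $\rho=|R-R'|$ in Proposition \ref{prop:four}, and then $|\,|F+G|-\rho|\leq|\zeta|+|\zeta'|$. For imitative $\IP$ and the measure $\IQ$ of Lemma \ref{lem:nested}, we obtain
\begin{equation}
\|H\|_{p}\leq20\,\|\zeta\|_{p},\qquad p\geq1.\label{eq:H_nested}
\end{equation}

To bound $\zeta$, write
\begin{equation}
nR=2\sum_{i:\,X_{i}^{(1)}=1}X_{i}^{(2)}-nY_{2}.\label{eq:hypergeom}
\end{equation}
Under $\bar{\IP}^{\otimes2}$, given $X^{(1)}$ and $Y_{2}$, the sum is that of a sample without replacement of at most $n$ values $\pm1$, and $R$ has conditional mean $Y_{1}Y_{2}$. Hoeffding's inequality for such samples \cite{Hoeffding} gives
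\begin{equation}
\bar{\IP}^{\otimes2}(|\zeta|\geq s)\leq2\exp(-ns^{2}/8),\qquad s\geq0.\label{eq:Hoeffding}
\end{equation}

Now let $\IP$ be exchangeable and imitative, so that $\gamma=0$. Under $\IQ$, the margins $Y_{1},\ldots,Y_{4}$ are independent copies of $Y=S_{n}/n$, and $\zeta$ satisfies (\ref{eq:Hoeffding}). By (\ref{eq:H_nested}), $\|H\|_{p}\leq C\sqrt{p/n}$ for all $p\geq1$, and hence $\IQ(H\geq s)\leq C\exp(-cns^{2})$. In Lemma \ref{lem:H}, we thus have $\psi(\delta)\leq C\exp(-cn\delta^{4})$. A bound of the same form holds for $\Psi(\delta)$ when $\delta\geq n^{-1/4}$. It follows that
\[
\IP\left(|\,|Y|-m|\geq t\,n^{-1/4}\right)\leq C\exp(-ct^{4}),\qquad t\geq0.
\]
Integration gives $|\IE|Y|-m|\leq Cn^{-1/4}$. So we can replace $m$ by $\IE|Y|$ after changing the constants, which proves the theorem.

\subsection{Proof of Theorem \ref{thm:classification} and Corollary \ref{cor:deFinetti}}

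We first record a consequence of (\ref{eq:Gauss}). By the Paley-Zygmund inequality, $\IP(Y^{2}\geq\IE Y^{2}/2)\geq1/12$. So if $Y/\varepsilon_{n}$ is tight under imitative measures $\IP_{n}$, then
\begin{equation}
\IE_{n}Y^{2}=O(\varepsilon_{n}^{2})\qquad\text{and}\qquad\sup_{n}\IE_{n}\exp(tY/\varepsilon_{n})<\infty,\quad t\in\IR.\label{eq:UI}
\end{equation}

\subsubsection{$1\protect\implies2$}

We fix a group, pass to the marginal distribution of its votes, and drop the index $\lambda$. This marginal is imitative, and $\dtv(\IP_{n},\bar{\IP}_{n})\to0$. For large $n$, let $\IQ_{n}$ be the measure from Lemma \ref{lem:nested}.

By statement 1 of that lemma, (\ref{eq:Hoeffding}), and $n\varepsilon_{n}^{4}\to\infty$, the variable $\zeta/\varepsilon_{n}^{2}$ tends to $0$ in $\IQ_{n}$-probability. By statement 2 and (\ref{eq:Hoeffding}),
\[
\|\zeta\|_{2}\leq\|Y_{1}Y_{2}\|_{2}+\|R\|_{2}\leq2\,\IE_{n}Y^{2}+\sqrt{2}\left(\IE_{n}Y^{2}+Cn^{-1/2}\right)=O(\varepsilon_{n}^{2}).
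\]
Hence $\|\zeta\|_{1}=o(\varepsilon_{n}^{2})$, and (\ref{eq:H_nested}) gives $\|H\|_{1}=o(\varepsilon_{n}^{2})$. Under $\IQ_{n}$, the vector $(Y_{1},\ldots,Y_{4})/\varepsilon_{n}$ converges in distribution to four independent copies of the $\lambda$th coordinate of $\mu$. As $H$ is continuous and homogeneous of degree 2, it vanishes almost surely for these copies. By Lemma \ref{lem:H}, there is an $a_{\lambda}\geq0$ such that $|x_{\lambda}|=a_{\lambda}$ for $\mu$-almost all $x$.

It remains to identify the joint distribution of the signs, so we return to all $M$ groups. Fix $L>0$. We add $M$ new spins $\tau_{\lambda}$ and couple $\tau_{\lambda}$ to each voter in group $\lambda$ with strength $L/(n_{\lambda}\varepsilon_{n,\lambda})$. This shows that the probability measure on $\{-1,1\}^{M}$ proportional to
\[
\tau\mapsto\IE_{n}\exp\Big(L\sum_{\lambda}\tau_{\lambda}\frac{S_{n,\lambda}}{n_{\lambda}\varepsilon_{n,\lambda}}\Big)
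\]
is imitative. (If $\IP_{n}$ is only a limit of marginals of ferromagnets, we use continuity in $\IP_{n}$.) By (\ref{eq:limit}), (\ref{eq:UI}), and H\"older's inequality, these expectations converge to $\int\exp(L\,\tau\cdot x)\,\mu(\textup{d}x)$. The sum of the limits over $\tau$ is $\prod_{\lambda}2\cosh(La_{\lambda})$. Consequently, the measure
\[
\tau\mapsto\int\prod_{\lambda=1}^{M}\frac{1+\tau_{\lambda}\tanh(Lx_{\lambda})}{2}\,\mu(\textup{d}x)
\]
is imitative, and so is its limit as $L\to\infty$. Under that limit, $\tau_{\lambda}$ is the sign of $x_{\lambda}$ if $a_{\lambda}>0$, and an independent fair sign otherwise. Thus $a\circ\tau$ has distribution $\mu$.

\subsubsection{$2\protect\implies3\protect\implies1$}

For large $n$, we have $a_{\lambda}\varepsilon_{n,\lambda}<1$ for all $\lambda$. Suppose that $\tau$ is a marginal of a ferromagnet. We attach each voter of group $\lambda$ to $\tau_{\lambda}$ alone, with coupling $\operatorname{artanh}(a_{\lambda}\varepsilon_{n,\lambda})$. Summing over the votes produces a factor that does not depend on $\tau$, so the distribution of $\tau$ is unchanged. Given $\tau$, the votes are independent with means $\varepsilon_{n,\lambda}a_{\lambda}\tau_{\lambda}$. This is the contraction model. For a general imitative distribution of $\tau$, we take a limit. Statement 3 implies statement 1 by (\ref{eq:limit}).

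\subsubsection{The collective bias model}

The proof of $1\implies2$ did not use $\varepsilon_{n,\lambda}\to0$. The CBM satisfies (\ref{eq:limit}) with $\varepsilon_{n,\lambda}=1$ by the law of large numbers, so the condition in Corollary \ref{cor:deFinetti} is necessary. The construction above shows that it is sufficient, with one more limit if $a_{\lambda}=1$. The last claim of the corollary is the case $M=1$ combined with de Finetti's theorem.

\subsection{Proof of Theorem \ref{thm:critical}}

\subsubsection{Necessity}

Suppose that $\mu$ is attainable and $12b_{4}<\kappa$. Choose $s>0$ so small that $\kappa':=(s+1/\kappa)^{-1}>12b_{4}$. Let $\IQ_{n}$ be as in Lemma \ref{lem:nested}.

By (\ref{eq:hypergeom}), under $\bar{\IP}_{n}^{\otimes2}$ and given $(Y_{1},Y_{2})$, the variable $R$ is an affine function of a hypergeometric variable. It has mean $Y_{1}Y_{2}$ and variance $(1-Y_{1}^{2})(1-Y_{2}^{2})/(n-1)$. Since $Y_{1},Y_{2}\to0$ in probability, the central limit theorem for the hypergeometric distribution gives
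\[
\left(\frac{Y_{1}}{\varepsilon_{n}},\frac{Y_{2}}{\varepsilon_{n}},\frac{R}{\varepsilon_{n}^{2}}\right)\xrightarrow[n\to\infty]{\textup{d}}\left(y_{1},\,y_{2},\,y_{1}y_{2}+\kappa^{-1/2}\xi\right).
\]
Here $y_{1},y_{2},\xi$ are independent, $y_{1}$ and $y_{2}$ have distribution $\mu$, and $\xi$ is standard normal. Under $\IQ_{n}$, the two triples converge jointly to independent copies of this limit.

We apply (\ref{eq:four1}) with
\[
\rho:=\exp\left(-\frac{R^{2}+R'^{2}}{2s\varepsilon_{n}^{4}}\right),
\]
which for nested sets is a function of $(q\cap q',q\cup q')$. By (\ref{eq:UI}) and statement 2 of Lemma \ref{lem:nested}, the variables $FG/\varepsilon_{n}^{4}$ are uniformly integrable, so we can pass to the limit. Integrating out $\xi$ turns $\exp(-(y_{1}y_{2}+\kappa^{-1/2}\xi)^{2}/(2s))$ into a positive constant times $\exp(-\kappa'y_{1}^{2}y_{2}^{2}/2)$. We conclude that $FG$ has non-negative expectation when the two pairs are independent and each has distribution proportional to
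\[
\exp\left(-\kappa'y_{1}^{2}y_{2}^{2}/2\right)\mu(\textup{d}y_{1})\,\mu(\textup{d}y_{2}).
\]
This expectation equals $-2\operatorname{Cov}(T^{2},D^{2})$, where now $y_{1}=T+D$ and $y_{2}=T-D$. However, the density of $(T,D)$ is proportional to
\[
\exp\left(-2b_{2}(T^{2}+D^{2})-\left(2b_{4}+\frac{\kappa'}{2}\right)(T^{4}+D^{4})+(\kappa'-12b_{4})\,T^{2}D^{2}\right).
\]
Since $\kappa'>12b_{4}$, the conditional mean of $D^{2}$ given $T^{2}$ is strictly increasing. So the covariance is positive, which is a contradiction.

\subsubsection{Sufficiency}

Let $12b_{4}\geq\kappa$. We set
\[
\ell:=\max\left\{ n,\lceil12b_{4}/\varepsilon_{n}^{4}\rceil\right\} ,\qquad\frac{1}{\beta}:=1+\frac{2b_{2}}{\ell\varepsilon_{n}^{2}}.
\]
Then $\ell\varepsilon_{n}^{4}\to12b_{4}$, $\ell\varepsilon_{n}^{2}\to\infty$, and $\beta>0$ for large $n$. Take the CWM on $\ell$ spins with all couplings equal to $\beta/\ell$, and let $n$ of the spins be the voters. By the Hubbard-Stratonovich transformation, the votes are conditionally independent with mean $\tanh(\varepsilon_{n}x)$, where $x$ has density proportional to
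\[
\exp\left(-b_{2}x^{2}-\ell\,h(\varepsilon_{n}x)\right),\qquad h(y):=\frac{y^{2}}{2}-\ln\cosh y.
\]
Since $h(y)=y^{4}/12+O(y^{6})$, this expression converges to $\exp(-b_{2}x^{2}-b_{4}x^{4})$. The bound $h(y)\geq c\min\{y^{2},y^{4}\}$ provides an integrable majorant, so the distribution of $x$ converges to $\mu$. The conditional variance of $S_{n}/(n\varepsilon_{n})$ is at most $1/(n\varepsilon_{n}^{2})\to0$, and (\ref{eq:limit}) follows.

\subsection{Proof of Corollary \ref{cor:weights}}

Theorem \ref{thm:barrier} applies to the votes of each group. Since $S_{n,\lambda}=\chi_{\lambda}|S_{n,\lambda}|$,
\[
S_{n}-\sum_{\lambda}w_{\lambda}\chi_{\lambda}=\sum_{\lambda}\chi_{\lambda}\left(|S_{n,\lambda}|-\IE|S_{n,\lambda}|\right),
\]
and statement 1 follows from Minkowski's inequality. The orthogonal projection of this variable onto the span of the $\chi_{\lambda}$ in $L^{2}(\IP)$ is $\sum_{\lambda}(w_{\lambda}^{*}-w_{\lambda})\chi_{\lambda}$. Therefore, $\theta\sum_{\lambda}(w_{\lambda}^{*}-w_{\lambda})^{2}\leq\Delta(w)$, which gives statement 2. Statement 3 is Theorem \ref{thm:barrier} with $t=w_{\lambda}/(2n_{\lambda}^{3/4})$.

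\subsection{Proof of Theorem \ref{thm:general}}

We use Proposition \ref{prop:four} with $\IQ=\IP^{\otimes4}$ and $p=2$. Set $\Gamma:=s_{4}-s_{1}^{4}$, $z:=\|\zeta\|_{2}$, and
\[
W:=\frac{1}{n}\sum_{i}X_{i}^{(1)}X_{i}^{(2)}X_{i}^{(3)}X_{i}^{(4)}=1-\frac{2}{n}\left(|q\cup q'|-|q\cap q'|\right).
\]
For $k\in\{2,4\}$, independence and Jensen's inequality give
\[
\IE\Big(\frac{1}{n}\sum_{i}X_{i}^{(1)}\cdots X_{i}^{(k)}-Y_{1}\cdots Y_{k}\Big)^{2}=s_{k}-\frac{2}{n}\sum_{i}\Big(\frac{1}{n}\sum_{j}\Sigma_{ij}\Big)^{k}+s_{1}^{k}\leq s_{k}-s_{1}^{k}.
\]
So $\|W-Y_{1}Y_{2}Y_{3}Y_{4}\|_{2}\leq\sqrt{\Gamma}$ and $z^{2}\leq s_{2}-s_{1}^{2}$. Since $s_{4}\geq s_{2}^{2}$,
\[
z^{4}\leq z^{2}s_{2}\leq(s_{2}-s_{1}^{2})(s_{2}+s_{1}^{2})\leq\Gamma.
\]

Both $W$ and $R+R'$ are functions of $(q\cap q',q\cup q')$, so we may choose
\[
\rho:=\sqrt{\left((R+R')^{2}-4W\right)_{+}}\,.
\]
We compare $\rho^{2}$ with $(F+G)^{2}=(Y_{1}Y_{2}+Y_{3}Y_{4})^{2}-4Y_{1}Y_{2}Y_{3}Y_{4}$. We have $\|R\|_{2}=\sqrt{s_{2}}$ and $\|Y_{1}Y_{2}\|_{2}=s_{1}\leq\sqrt{s_{2}}$. Using $|x-y|^{2}\leq|x^{2}-y^{2}|$ for $x,y\geq0$ and the Cauchy-Schwarz inequality, we obtain
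\begin{align*}
\big\|\,|F+G|-\rho\,\big\|_{2}^{2} & \leq\IE\left|(F+G)^{2}-\rho^{2}\right|\\
 & \leq\|\zeta+\zeta'\|_{2}\,\|Y_{1}Y_{2}+Y_{3}Y_{4}+R+R'\|_{2}+4\sqrt{\Gamma}\\
 & \leq8z\sqrt{s_{2}}+4\sqrt{\Gamma}\leq12\sqrt{\Gamma}.
\end{align*}
By (\ref{eq:four2}), $\|H\|_{2}\leq C\Gamma^{1/4}$. In Lemma \ref{lem:H}, Markov's inequality now gives $\psi(\delta)\leq C\Gamma^{1/2}\delta^{-4}$, and hence
\[
\IP\left(|\,|Y|-m|\geq4\delta\right)\leq\min\left\{ 1,\,C\left(\Gamma^{1/8}/\delta\right)^{4/3}\right\} .
\]
Integrating over $\delta$ yields $\IE|\,|Y|-m|\leq C\Gamma^{1/8}$. Replacing $m$ by $\IE|Y|$ costs at most a factor 2.

\subsection{Proof of Theorem \ref{thm:structure}}

For a group $N_{\lambda}$, let $v_{\lambda}\leq1$ be the standard deviation of $\Sigma_{ij}$ when $(i,j)$ is uniform on $N_{\lambda}\times N_{\lambda}$. Given $\eta\in(0,1)$, we first find a partition into a bounded number of groups such that
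\begin{equation}
\sum_{\lambda}n_{\lambda}v_{\lambda}\leq4\eta n.\label{eq:regular}
\end{equation}
This is the usual spectral proof of the regularity lemma (cf.\ \cite{Szegedy}).

For each $r\in\IN$, partition the unit ball of $\IR^{r}$ into a finite number $K_{r}$ of cells of diameter at most $\eta$. Set $r_{0}:=1$ and $r_{j+1}:=r_{j}+\lceil K_{r_{j}}/\eta^{2}\rceil$. The matrix $\Sigma$ is positive semi-definite with trace $n$. List its eigenvalues in decreasing order, padded with zeros. For some $j<\lceil1/\eta\rceil$, those with index in $(r_{j},r_{j+1}]$ sum to at most $\eta n$. Write $r:=r_{j}$ and $r':=r_{j+1}$, and split the spectral decomposition as $\Sigma=\Sigma'+\Sigma''+\Sigma'''$, according to whether the index lies in $[1,r]$, $(r,r']$, or $(r',\infty)$.

We can write $\Sigma'_{ik}=u_{i}\cdot u_{k}$ with vectors $u_{i}$ in the unit ball of $\IR^{r}$. We group the voters by the cell that contains $u_{i}$ and discard empty groups. There are at most $K_{r}$ groups, a number bounded in terms of $\eta$ alone. On each block $N_{\lambda}\times N_{\lambda}$, the entries of $\Sigma'$ vary by at most $2\eta$. Denoting the restriction to this block by a subscript and the Frobenius norm by $\|\cdot\|_{\mathrm{F}}$, we have
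\[
n_{\lambda}v_{\lambda}\leq2\eta n_{\lambda}+\|\Sigma''_{\lambda}\|_{\mathrm{F}}+\|\Sigma'''_{\lambda}\|_{\mathrm{F}}.
\]
Since $\Sigma''$ is positive semi-definite, $\sum_{\lambda}\|\Sigma''_{\lambda}\|_{\mathrm{F}}\leq\operatorname{tr}\Sigma''\leq\eta n$. All eigenvalues of $\Sigma'''$ are at most $n/r'$, so $\|\Sigma'''\|_{\mathrm{F}}^{2}\leq n^{2}/r'$ and $\sum_{\lambda}\|\Sigma'''_{\lambda}\|_{\mathrm{F}}\leq n\sqrt{K_{r}/r'}\leq\eta n$. This proves (\ref{eq:regular}).

Now fix a group and let $Y:=S_{n,\lambda}/n_{\lambda}$. The second derivative of $x^{4}$ is at most $12$ on $[-1,1]$. So the quantity $s_{4}-s_{1}^{4}$, computed for this group, is at most $6v_{\lambda}^{2}$. By Theorem \ref{thm:general},
\[
\IE|Y-a_{\lambda}\chi_{\lambda}|=\IE\big|\,|Y|-a_{\lambda}\big|\leq Cv_{\lambda}^{1/4}.
\]
Next, $\sum_{i\in B\cap N_{\lambda}}(X_{i}-Y)=\sum_{i\in N_{\lambda}}e_{i}X_{i}$ with coefficients satisfying $|e_{i}|\leq1$ and $\sum_{i}e_{i}=0$. The second moment of this sum is $\sum_{i,k}e_{i}e_{k}(\Sigma_{ik}-s_{1})\leq n_{\lambda}^{2}v_{\lambda}$. Hence the expectation in the theorem is at most
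\[
\sum_{\lambda}n_{\lambda}\left(v_{\lambda}^{1/2}+Cv_{\lambda}^{1/4}\right)\leq C\eta^{1/4}n,
\]
by (\ref{eq:regular}) and Jensen's inequality. Choosing $\eta$ small enough completes the proof.

\section{\label{sec:Examples}Examples of Imitative Voting Models}

\begin{example}
\label{exa:CWM}In the critical CWM, $S_{n}/n^{3/4}$ converges to the distribution with density proportional to $\exp(-x^{4}/12)$ \cite{SG,EN}. So neither exponent in Theorem \ref{thm:barrier} can be improved. For one group, the minimal democracy deficit is the variance of $|S_{n}|$. The exponent in statement 1 of Corollary \ref{cor:weights} is therefore optimal as well.
\end{example}

\begin{example}
To fit the data, \cite[Section 4]{Toth} takes $\varepsilon_{n,\lambda}=n_{\lambda}^{-\alpha_{\lambda}}$ with $0.1\leq\alpha_{\lambda}\leq0.2$ and a measure $\mu$ on $\{-1,1\}^{M}$. This support is offered there as a simple choice. By Theorem \ref{thm:classification}, imitation forces it, up to a rescaling of each coordinate. The example is imitative for all large $n$ precisely when $\mu$ itself is imitative. Table \ref{tab:regimes} summarises the situation for one group.
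\end{example}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Speed & Attainable limits\\
\hline\hline
$n\varepsilon_{n}^{2}\to\infty$, $n\varepsilon_{n}^{4}\to0$ & include all densities $\propto\exp(-b_{2}x^{2}-b_{4}x^{4})$\\
\hline
$n\varepsilon_{n}^{4}\to\kappa\in(0,\infty)$ & of these densities, exactly those with $b_{4}\geq\kappa/12$\\
\hline
$\varepsilon_{n}\to0$, $n\varepsilon_{n}^{4}\to\infty$ & exactly the measures $\frac{1}{2}(\delta_{-a}+\delta_{a})$, $a\geq0$\\
\hline
\end{tabular}
\caption{\label{tab:regimes}Limits produced by imitation in one exchangeable group}
\end{table}

\begin{example}
\label{exa:blocs}Exchangeability cannot simply be dropped from Theorem \ref{thm:barrier} or Definition \ref{def:attainable}. Let $0<\alpha<1/4$, and divide the voters into about $n^{2\alpha}$ independent unanimous blocs of nearly equal size. This measure is imitative, and $S_{n}/n^{1-\alpha}$ is asymptotically standard normal.
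\end{example}

\begin{example}
Straffin's model \cite{Straffin} is the CBM with $\mu$ uniform on $[-1,1]$. Its margin is uniform on its $n+1$ possible values. By Theorem \ref{thm:barrier}, the model is not imitative for large $n$. Yet Griffiths \cite{Griffiths} constructed, for every $n$, a ferromagnet on $n$ spins with exactly this distribution of the margin. So no condition on the margin alone, such as the Lee-Yang property or (\ref{eq:Gauss}), can detect the obstruction. The example also shows that a random relabelling of the voters can destroy the imitative property.
\end{example}

\begin{example}
Consider the nearest-neighbour Ising model with coupling $\beta>0$ on the torus $(\IZ/L\IZ)^{d}$, with $L$ even, $d\geq3$, and $n=L^{d}$. The infrared bound \cite{FSS} says that the eigenvalues of $\Sigma$ belonging to non-constant Fourier modes are at most $CL^{2}/\beta$. Their sum is at most $n$, and the sum of their squares is $n^{2}(s_{2}-s_{1}^{2})$. Since $s_{4}-s_{1}^{4}\leq6(s_{2}-s_{1}^{2})$, Theorem \ref{thm:general} yields
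\[
\frac{1}{n}\,\IE\,\big|\,|S_{n}|-\IE|S_{n}|\,\big|\leq C\left(\beta L^{d-2}\right)^{-1/8}.
\]
Control of the non-constant modes thus gives control of the absolute value of the constant mode, uniformly through the critical point.
\end{example}

\section{\label{sec:Conclusion}Conclusion}

De Finetti voting models allow the speed of correlation decay and the limiting distribution of the margins to be chosen independently. We have shown that pairwise imitation within exchangeable groups does not.
\begin{itemize}
\item If the per capita margins decay more slowly than $n^{-1/4}$, their sizes are asymptotically deterministic and their signs form a ferromagnet.
\item At the speed $n^{-1/4}$, the CWM has the smallest quartic coefficient among all attainable quartic exponential limits.
\item Between $n^{-1/2}$ and $n^{-1/4}$, all quartic exponential limits occur, including the normal ones.
\end{itemize}
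The empirical range $0.1\leq\alpha\leq0.2$ belongs to the first case. A model with such an exponent and with a substantial chance of close elections must therefore give up either exchangeability within the constituency, as in Example \ref{exa:blocs}, or pure pairwise imitation, for instance by including an outside influence on which the voters have no effect.

Two questions remain open. We have not classified all attainable limits when $n\varepsilon_{n}^{4}$ stays bounded. We also do not know whether nearly equal pair correlations, without exchangeability, force a two-point limit for all $\alpha<1/4$; Theorem \ref{thm:general} gives this for $\alpha<1/8$.

\begin{thebibliography}{99}
\bibitem{AF}M. Aizenman and R. Fern\'andez. On the critical behavior of the magnetization in high-dimensional Ising models. J. Stat. Phys. 44 (1986).

\bibitem{BG}J. van den Berg and A. Gandolfi. BK-type inequalities and generalized random-cluster representations. Probab. Theory Related Fields 157 (2013).

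\bibitem{Bodineau}T. Bodineau. Translation invariant Gibbs states for the Ising model. Probab. Theory Related Fields 135 (2006).

\bibitem{BGJRZ}A. Bulatov, L. A. Goldberg, M. Jerrum, D. Richerby, and S. \v{Z}ivn\'y. Functional clones and expressibility of partition functions. arXiv:1609.07377.

\bibitem{CJN}F. Camia, J. Jiang, and C. M. Newman. Ising model with Curie-Weiss perturbation. arXiv:2111.05146.

\bibitem{EN}R. S. Ellis and C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. Z. Wahrsch. Verw. Gebiete 44 (1978).

\bibitem{FKG}C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. Comm. Math. Phys. 22 (1971).

\bibitem{FSS}J. Fr\"ohlich, B. Simon, and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. Comm. Math. Phys. 50 (1976).

\bibitem{GKB}A. Gelman, J. N. Katz, and J. Bafumi. Standard voting power indexes do not work: an empirical analysis. British J. Polit. Sci. 34 (2004).

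\bibitem{GKT}A. Gelman, J. N. Katz, and F. Tuerlinckx. The mathematics and statistics of voting power. Statist. Sci. 17 (2002).

\bibitem{Griffiths}R. B. Griffiths. Rigorous results for Ising ferromagnets of arbitrary spin. J. Math. Phys. 10 (1969).

\bibitem{Hoeffding}W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963).

\bibitem{KS}D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. J. Math. Phys. 9 (1968).

\bibitem{KT}W. Kirsch and G. Toth. Optimal weights in a two-tier voting system with mean-field voters. arXiv:2111.08636.

\bibitem{Lebowitz}J. L. Lebowitz. GHS and other inequalities. Comm. Math. Phys. 35 (1974).

\bibitem{LST}T. M. Liggett, J. E. Steif, and B. T\'oth. Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. Ann. Probab. 35 (2007).

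\bibitem{MMS}A. Montanari, E. Mossel, and A. Sly. The weak limit of Ising models on locally tree-like graphs. Probab. Theory Related Fields 152 (2012).

\bibitem{Newman75}C. M. Newman. Inequalities for Ising models and field theories which obey the Lee-Yang theorem. Comm. Math. Phys. 41 (1975).

\bibitem{Newman76}C. M. Newman. Fourier transforms with only real zeros. Proc. Amer. Math. Soc. 61 (1976).

\bibitem{Panchenko}D. Panchenko. The free energy in a multi-species Sherrington-Kirkpatrick model. Ann. Probab. 43 (2015).

\bibitem{Penrose}L. S. Penrose. The elementary statistics of majority voting. J. Roy. Statist. Soc. 109 (1946).

\bibitem{Raoufi}A. Raoufi. Translation-invariant Gibbs states of the Ising model: general setting. Ann. Probab. 48 (2020).

\bibitem{Scaling}Scaling relations for the three-dimensional Ising model. Preprint, arXiv:2612.27027 (2026).

\bibitem{SG}B. Simon and R. B. Griffiths. The $(\phi^{4})_{2}$ field theory as a classical Ising model. Comm. Math. Phys. 33 (1973).

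\bibitem{Straffin}P. D. Straffin. Homogeneity, independence, and power indices. Public Choice 30 (1977).

\bibitem{Szegedy}B. Szegedy. Limits of kernel operators and the spectral regularity lemma. European J. Combin. 32 (2011).

\bibitem{Toth}G. Toth. Probabilistic voting models with varying speeds of correlation decay. arXiv preprint (2022).
\end{thebibliography}

\end{document}
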